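# Lower bounds for Lagrangian partitioning algorithms for the linear Multiple-Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pisinger's partitioning algorithm for the linear Multiple-Choice Knapsack Problem, like other Lagrangian methods, learns about a class by asking for its best items at a given price per unit of weight. We study how many such *scans* are needed when there is no other access to the classes. For $k$ classes of at most $m$ items with integer coefficients up to $R$, deterministic algorithms need $\Theta(k\min\{m,\log R\})$ scans, and Pisinger's algorithm with exact medians attains this number. For randomized algorithms we prove the lower bound $\Omega(\min\{k\log m+m,\ k+k\log R/\log 2k\})$. We match it for $m\le k$ and for $m\ge k^{1+\delta}$, with $\delta>0$ fixed, and come within a factor $O(\log\log k)$ in between. Thus for $m=k$ and large coefficients, randomization lowers the number of scans from $\Theta(k^2)$ to $\Theta(k\log k)$. We also show that Pisinger's algorithm is not linear when class sizes are unrestricted: on $n$ items with coefficients up to $n^2$, its worst-case expected running time is $\Theta(n\log^2 n)$.

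*Keywords:* Knapsack problem; Lagrangian relaxation; Oracle complexity; Randomization

## 1. Introduction

Consider $k$ classes $N_1,\dots,N_k$, where item $j\in N_i$ has weight $w_{ij}$ and profit $p_{ij}$, and a capacity $c$. The *Linear Multiple-Choice Knapsack Problem* (LMCKP) is

$$z^*=\max\Big\{\sum_{i,j}p_{ij}x_{ij}\ :\ \sum_{i,j}w_{ij}x_{ij}\le c,\quad \sum_{j\in N_i}x_{ij}=1\ \ (i=1,\dots,k),\quad x\ge0\Big\}.\tag{1}$$

We assume that (1) is feasible, that no class has more than $m\ge2$ items, and that weights and profits are integers between $1$ and $R\ge2$. There are $n$ items in all. Logarithms are to base 2.

Solving (1) is the first step of most exact algorithms for the integer problem, including the minimal core algorithm of Pisinger (1995). Dyer (1984) and Zemel (1984) solve it in $O(n)$ time by pairing individual items. Pisinger gave a simpler method, which repeatedly chooses a slope $\lambda$ and finds in each class the items maximizing $p_{ij}-\lambda w_{ij}$. We call this operation on one class a *scan*. He proved an $O(n^2)$ time bound, and an $O(n)$ bound for exact medians and classes of bounded size. His abstract calls the method linear without these restrictions.

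Bisection on $\lambda$, subgradient and bundle methods, and the column generation of Dantzig and Wolfe (1960) also see the classes only through scans. When a class is the solution set of another optimization problem, a scan is the natural means of access. Listing all convex hulls by the method of Eisner and Severance (1976) takes $O(km)$ scans, and bisection takes $O(k\log R)$. Can a better choice of slopes, perhaps a different one for each class, beat these bounds? Does randomization help? And how fast is Pisinger's own rule?

A scan is a first-order oracle call for one term of a sum of $k$ convex functions of one variable. For a single function, logarithmic lower bounds go back to Nemirovski and Yudin (1983), whose technique of nested intervals we build on. The lower bounds for sums by Agarwal and Bottou (2015) and Woodworth and Srebro (2016) show that randomization can help, but they use functions of many variables. For smooth, well-conditioned sums, Hannah et al. (2018) save a factor $\log k$ by sampling, and give a lower bound for a restricted family of methods. We know of no earlier lower bound for (1) in which the number of classes multiplies the cost of a single search.

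Let $Q_{\rm det}$ and $Q_{\rm rand}$ be the numbers of scans needed by deterministic and by randomized algorithms. The present paper proves

$$Q_{\rm det}=\Theta\big(k\min\{m,\log R\}\big),\tag{2}$$

$$Q_{\rm rand}=\Omega\Big(\min\Big\{k\log m+m,\ \ k+\frac{k\log R}{\log 2k}\Big\}\Big).\tag{3}$$

Pisinger's algorithm attains (2). Two sampling algorithms attain (3) when $m\le k$, when $m\ge k^{1+\delta}$ for a fixed $\delta>0$, and when $R$ is polynomial in $km$. In all cases they are within a factor $O(\log\log 4k)$ of it. The lower bounds concern access by scans only, so they do not apply to the algorithms of Dyer and Zemel.

Section 2 fixes the model, and Section 3 determines the worst case of Pisinger's algorithm. Sections 4 and 5 prove the deterministic and the randomized lower bound. Section 6 presents the sampling algorithms, and Section 7 combines the results.

## 2. Fundamental properties

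For $\lambda\ge0$ put $\varphi_i(\lambda)=\max_{j\in N_i}(p_{ij}-\lambda w_{ij})$ and $\varphi(\lambda)=\lambda c+\sum_i\varphi_i(\lambda)$.

**Definition 1.** A *scan* of $N_i$ at $\lambda$ returns the weight and profit of the lightest and of the heaviest item attaining $\varphi_i(\lambda)$. At $\lambda=\infty$ it returns the most profitable of the lightest items. A *scan algorithm* is given $k,m,R,c$, learns about the classes only through scans, and outputs $z^*$. All other computation is free.

We define $Q_{\rm det}$ as the least worst-case number of scans of a deterministic scan algorithm. Similarly, $Q_{\rm rand}$ is the least worst-case expected number for a randomized one that errs with probability at most $1/3$ on every instance. The algorithms in this paper never err, and they also find an optimal solution.

Let every class consist of the single item $(1,1)$, and let $c=k$. Raising any one profit changes $z^*$, so each class must be scanned with probability at least $1/3$. Hence

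$$Q_{\rm det}\ge Q_{\rm rand}\ge k/3.\tag{4}$$

Let $W'(\lambda)$ and $W''(\lambda)$ be the total weights of the lightest and of the heaviest items returned at $\lambda$. Always $z^*\le\varphi(\lambda)$. If

$$W'(\lambda)\le c\le W''(\lambda),\tag{5}$$

then a convex combination of the returned items has weight $c$ and is optimal, and $z^*=\varphi(\lambda)$.

### 2.1. Edges

Draw the items as points (weight, profit). The increasing part of the upper convex hull of a class is a chain of *edges*. Each edge has a *slope* and a *width*, which is the weight difference of its ends.

Conversely, finitely many nonnegative integer widths $\omega_s$, attached to positive integer slopes $s$, define a class with the items

$$P(x)=\Big(1+\sum_{s>x}\omega_s,\ \ 1+\sum_{s>x}s\,\omega_s\Big),\qquad x\in\mathbb Z,\tag{6}$$

where equal points are identified. A scan at $\lambda$ returns $P(\lfloor\lambda\rfloor)$ and $P(\lceil\lambda\rceil-1)$. The answer is the same for every subclass containing these two items.

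**Definition 2.** A change of the widths by amounts $\delta_s$ is *balanced* if $\sum_s\delta_s=\sum_s s\,\delta_s=0$.

**Proposition 1.** *A balanced change on the slopes in $[s_1,s_2]$ preserves $P(x)$ for $x<s_1$ and for $x\ge s_2$. In particular it preserves all scans at $\lambda\notin[s_1,s_2]$.*

**Proof.** For such $x$, the sums in (6) contain all of the changed terms or none of them. □

### 2.2. Tests

All our algorithms begin by scanning each class at $0$ and at $\infty$. If $W'(0)\le c$, the problem is solved. Otherwise exactly one edge slope $\lambda^*$ satisfies $W'(\lambda^*)\le c<W''(\lambda^*)$. We maintain an open interval $(\lambda_L,\lambda_U)$ containing $\lambda^*$, initially $(0,R)$.

The edges of $N_i$ with slopes in this interval are its *remaining* edges. They run from a known item $\alpha_i$ to a known item $\beta_i$, which is at least as heavy. The class is *open* if it has a remaining edge. Its *chord slope* $\lambda_i$, the slope from $\alpha_i$ to $\beta_i$, is then the width-weighted mean of the remaining slopes.

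To *test* $\lambda\in(\lambda_L,\lambda_U)$, we scan all open classes at $\lambda$. The answers of the other classes are already known. If (5) holds, the whole algorithm stops. Otherwise we set $\lambda_L=\lambda$ if $W'(\lambda)>c$, and $\lambda_U=\lambda$ if $W''(\lambda)<c$.

## 3. The worst case of the partitioning algorithm

In this notation, the algorithm of Pisinger (1995) reads as follows.

**Algorithm 1.** *Partition.*

*Step 1.* Draw $M\le k$ open classes, and let $\lambda$ be a median of their chord slopes.

*Step 2.* Test $\lambda$. If $\lambda_L$ was raised, delete from each class all other items at least as heavy as $\beta_i$. If $\lambda_U$ was lowered, delete all other items no more profitable than $\alpha_i$. Go to Step 1.

The draws are uniform, with or without replacement. This includes the deterministic *exact median* rule, which takes all open classes. An iteration takes $O(n)$ time and reads every undeleted item of the open classes.

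We use only one property of the sample, which follows from Markov's inequality. If a set $S$ contains a fraction $f$ of the open classes, then

$$\Pr[\text{at least half of the sample lies in }S]\le2f.\tag{7}$$

For a single class, an area argument like the one below was given by Mehlhorn and Ziegelmann (2000).

**Proposition 2.** *Let $H=\min\{m,\,2\log R+2\}$. For every $M$, Algorithm 1 makes $O(kH)$ scans and $O(H\log2k)$ iterations in expectation.*

**Proof.** Say that an open class is *hit* if $\lambda_i\le\lambda$ and $\lambda_L$ is raised, or if $\lambda_i\ge\lambda$ and $\lambda_U$ is lowered. A hit removes at least one edge.

A hit also at least halves the area between the remaining edges and their chord. Indeed, let $\gamma$ be a vertex at the largest vertical distance $h$ above the chord. The edges that survive lie on one side of $\gamma$. The region between them and their own chord is contained in a triangle with vertex $\gamma$ and a vertical side of length $h$ above $\alpha_i$ or $\beta_i$. Its area is therefore at most that of the triangle $\alpha_i\gamma\beta_i$, which has been removed from the region.

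Twice the area is an integer smaller than $R^2$, and a class of area zero is closed by its next hit. So no class is hit more than $H$ times.

Suppose that $a$ classes are open. By (7), with probability at least $1/2$, at least $a/8$ chord slopes are $\le\lambda$ and at least $a/8$ are $\ge\lambda$. The iteration then stops the algorithm or hits $a/8$ classes. Hence the expected number of iterations with $2^{j-1}<a\le2^j$ is $O(H)$, and each of them makes at most $2^j$ scans. Summing over $j\le\lceil\log k\rceil$ gives both bounds. □

The two logarithms in the iteration bound can occur together.

**Proposition 3.** *For every choice of $M$, the worst-case expected running time of Algorithm 1 on $n$ items with coefficients at most $n^2$ is $\Theta(n\log^2n)$. With unrestricted coefficients it is $\Omega(n^2)$.*

**Proof.** The upper bound follows from Proposition 2. For the lower bounds take integers $G\ge1$, $N\ge2$ and $\ell=2^h\ge2$, and put

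$$D=\bigcup_{j=0}^{h}\{d:\ j\ell\le d<(j+1)\ell,\ \ 2^j\text{ divides }d\},\qquad |D|=2\ell-1.$$

For $g=1,\dots,G$, *group* $g$ consists of $8^{G-g}$ identical classes of the form (6). Their slopes are the positive numbers $g\ell-d$ with $d\in D$, and their $r$-th steepest edge has width $2^{r-1}N$. The single class of group $G$ receives the extra items $(2,2),\dots,(N,N)$, which lie strictly below its steepest edge. Let $c=k+1$.

For $\lambda<G\ell$ we have $W'(\lambda)\ge k+N>c$. So every iteration raises $\lambda_L$, except the last, which tests $G\ell$. The extra items are never deleted, and each iteration takes time $\Omega(N)$.

Suppose that $(e-1)\ell\le\lambda_L<e\ell$, so that the open groups are $e,\dots,G$. We claim that a class of group $e+j$ satisfies

$$\lambda_i-\lambda_L\le4^{j+1}.\tag{8}$$

If $j\le h$, its $r$-th flattest remaining edge has slope at most $\lambda_L+r2^j$ and carries at most a fraction $2^{1-r}$ of its remaining width. Thus $\lambda_i-\lambda_L\le2^j\sum_r r2^{1-r}=4\cdot2^j$. If $j>h$, then $\lambda_i-\lambda_L\le(j+1)\ell\le4^j$. This proves (8).

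The groups from $e+j$ onwards contain at most a fraction $8^{-j}$ of the open classes. By (7) and (8), $\Pr[\lambda-\lambda_L>4^j]\le2\cdot8^{-j}$ for $j\ge1$. Whatever the history, therefore,

$$\mathrm E[\lambda-\lambda_L]\le4+\sum_{j\ge1}4^{j+1}\cdot2\cdot8^{-j}=12.$$

These increments add up to $G\ell$, so the expected number of iterations is at least $G\ell/12$.

Choose $G=\lfloor(\log n)/6\rfloor$, let $\ell$ be the largest power of two not exceeding $(\log n)/4$, and choose $N$ so that there are $n$ items. For large $n$ we have $N\ge n/2$, and the coefficients are at most $4^\ell NG\ell\le n^2$. This proves the first claim. For the second, take $G=1$ and $\ell,N=\Theta(n)$. □

On these instances Algorithm 1 is asymptotically slower than sorting. Pisinger's time bound for the integer problem is recovered by using the algorithm of Dyer or Zemel for the linear relaxation.

## 4. A lower bound for deterministic algorithms

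Although Algorithm 1 can be slow, no deterministic algorithm uses asymptotically fewer scans. The adversary below repeatedly moves the optimal slope away from the scans made so far, by changing classes that have not been scanned nearby. A class that is scanned too often must be fixed before it reveals more than $m$ items. This creates wide edges, which we place at slopes that the adversary will not visit on a finer scale.

**Proposition 4.** *Let $k\ge100$ and $T=\lfloor\min\{m,\log R\}/5000\rfloor$. Then $Q_{\rm det}\ge T\lfloor k/16\rfloor$.*

**Proof.** Assume $T\ge1$. Put $q=\lfloor k/16\rfloor$ and $L_t=20^{T+1-t}$ for $0\le t\le T$.

The only interval of *generation* $0$ is $J_0=[0,L_0]$. An interval of generation $t<T$ with midpoint $y$ has the two *children* $[y-L_{t+1},y]$ and $[y,y+L_{t+1}]$, which belong to generation $t+1$. In this proof, a slope $s$ *lies in* an interval if $[s-1,s]$ is contained in it.

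Every class starts in the form (6), with $\omega_s=2$ for $s=1,\dots,L_0$. Let $c=k(1+L_0)$. All changes will be balanced, so no coefficient exceeds $1+L_0(L_0+1)\le R$. Write $W(x)$ for the total weight of the $k$ current items $P(x)$.

A class is *frozen* after its $\lfloor m/10\rfloor$-th scan. Until then, a scan is answered by (6), and the at most two positions $x\in[0,L_0]$ used in the answer are *marked* in that class. During the first $Tq$ scans, at most $Tq/(m/20)\le k/4000$ classes are frozen.

The adversary works in phases $t=0,\dots,T-1$ of $q$ scans each. At the start of phase $t$ it has an interval $J_t$ of generation $t$, with midpoint $y_t$, such that:

1. every unfrozen class has width 2 at all slopes lying in $J_t$;
2. at most $k/8$ marks, counted over all classes, are in the interior of $J_t$;
3. $|W(y_t)-c|\le2L_t$.

These conditions hold for $t=0$. Call a class *free* if it is unfrozen and has no mark in the interior of $J_t$. A phase adds at most $k/8$ marks, so at least $0.7k$ classes are free throughout the phase.

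*Freezing a class.* Cut the current interval $J_t$ into *gaps*, at $y_t$ and at the marks of the class. In a gap $[x,x+g]$, replace the $g$ edges of width 2 by two edges of width $g$. Their slopes are some $s\in\{x+1,\dots,x+g\}$ and its mirror image $2x+g+1-s$, and they are merged if these coincide. The change is balanced, so it preserves the marked items and $W(y_t)$.

We choose $s$ so that

$$g\le20L_{t'}\quad\text{whenever one of the two slopes lies in an interval of generation }t'.\tag{9}$$

If $g<L_{T-1}$, any $s$ will do. Otherwise let $u\le T-1$ be the least index with $L_u\le g$, so that $g\le20L_u$. The intervals of generation $u$ that overlap the gap have total length at most $g+2L_u\le3g$, and their children fill a tenth of them. Thus at most $0.3g$ slopes of the gap lie in intervals of generation $u+1$, and some $s$ avoids them together with its mirror image. This choice forces $t'\le u$ in (9), as required.

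The class is now fixed for good. It consists of the items $P(x)$ with $x$ marked or $x\in J_t$, and later scans of it are answered truthfully. There are at most $m/5$ marks and $m/5+2$ gaps, so it has at most $3m/5+5\le m$ items.

For any $t'\ge t$, by (9), the gaps that contribute a slope lying in $J_{t'}$ have total length at most $41L_{t'}$. The class therefore has total width at most $82L_{t'}$ at the slopes lying in $J_{t'}$.

*Ending a phase.* Write $L=L_t$. At most $k/4$ marks are in the interior of $J_t$. Let $J_{t+1}$ be a child with at most $k/8$ of them in its interior. Since $|y_{t+1}-y_t|=L/40$,

$$|W(y_{t+1})-c|\le2L+k\cdot\frac{L}{20}+\frac{k}{4000}\cdot82L\le\frac{kL}{10}.$$

Divide the slopes lying in $J_t$ into five equal consecutive blocks. In a free class we may add to every width in these blocks the respective amounts

$$\pm(1,\,-2,\,0,\,2,\,-1).$$

This change is balanced, keeps the widths nonnegative, and preserves the marked items. It does not touch the middle block, which contains $J_{t+1}$, and it changes $W(y_{t+1})$ by $\pm L/5$. Applying it to at most $\lceil k/2\rceil$ free classes gives $|W(y_{t+1})-c|\le L/10=2L_{t+1}$. Conditions 1–3 now hold for $t+1$.

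*The value remains undetermined.* Suppose that fewer than $Tq$ scans have been answered, and let $J_t=[x_0,x_0+L]$ be the current interval. Conditions 1 and 3 still hold, and they give $W(x_0+1)>c>W(x_0+L-1)$. So there is an integer $s$ with

$$x_0+2\le s\le x_0+L-1,\qquad W(s)\le c<W(s-1).$$

Form an instance $I'$ by keeping the frozen classes as they are. In each unfrozen class keep the marked items and $P(x_0)$, $P(s-1)$, $P(s)$, $P(x_0+L)$. Form $I''$ from $I'$ by removing $P(s-1)$ and $P(s)$ from one free class. Both instances are feasible, have at most $m$ items per class, and agree with all answers given.

In $I'$ the slope $s$ satisfies (5), so the optimal value is $\varphi(s)$. The chosen free class has positive widths at $x_0+1<s$ and at $x_0+L>s$. Hence every item it retains in $I''$ has a smaller value of $p-sw$ than the two removed items. Thus $\varphi(s)$ is strictly smaller for $I''$, and so is the optimal value. A correct algorithm cannot stop yet. □

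## 5. A lower bound for randomized algorithms

Against a randomized algorithm, the adversary cannot wait to see which classes are left alone. We let one hidden class move the optimal slope instead. That class must outweigh all the others, so each level now costs a factor polynomial in $k$ in the coefficients.

**Proposition 5.** *The lower bound (3) holds for all $k\ge1$ and $m,R\ge2$.*

**Proof.** Take a complete $B$-ary tree of depth $T\ge1$, where $B\ge100$ is even, and put

$$r_T=1,\quad r_t=4Br_{t+1},\qquad A_T=2,\quad A_t=(4k+1)BA_{t+1}.$$

A node $v$ of depth $t$ has a *center* $x_v$ and an interval $J_v=[x_v-r_t,x_v+r_t]$. The root has center $r_0+1$. The children of $v$ are indexed by the odd $j$ with $|j|<B$, and have centers $x_v+2jr_{t+1}$. Their intervals are disjoint and lie strictly between $x_v-r_t/2$ and $x_v+r_t/2$.

Every class starts in the form (6), with a single edge of width $A_0$ at the center of the root. Let $c=k+kA_0/2$. To *expand* a node $v$ of depth $t<T$ is to replace, in every class, the edge of width $A_t$ at $x_v$ by

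- one edge of width $A_{t+1}$ at the center of each child, and
- four *outer* edges of width $kBA_{t+1}$, at $x_v-r_t$, $x_v-r_t/2$, $x_v+r_t/2$ and $x_v+r_t$.

This change is balanced.

*The random instance.* Choose a path $v_0,\dots,v_T$ from the root to a leaf, and class indices $i_0,\dots,i_T$, all uniformly and independently. For $t<T$, let $j$ be the index of $v_{t+1}$ as a child of $v_t$, and put $\Delta=kjA_{t+1}/2$. *Tilt* $t$ adds $\Delta,-2\Delta,2\Delta,-\Delta$ to the widths of the four outer edges of $v_t$ in class $i_t$, in the order listed. It is balanced and keeps the widths positive integers.

We define instances $I_0,\dots,I_T$ in two variants.

- *Dense:* $B=100$. In $I_0$ all internal nodes are expanded, and $I_{t+1}$ arises from $I_t$ by tilt $t$. A class has at most $2\cdot100^T$ items.
- *Sparse:* $B=100k$. In $I_0$ only the root is expanded. The instance $I_{t+1}$ arises from $I_t$ by tilt $t$ and, if $t+1<T$, by expanding $v_{t+1}$. A class has at most $105kT$ items.

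In both variants the coefficients are at most $1+A_0(r_0+1)=(2k)^{O(T)}$.

Consider the slopes in $J_{v_t}$ that lie above $J_{v_{t+1}}$. Before tilt $t$, each class has width $(A_t-A_{t+1}-jA_{t+1})/2$ there. After the tilt, the total over all classes is $k(A_t-A_{t+1})/2$. Summing over $t$ shows that in $I_T$ the slope $x=x_{v_T}$ has $W'(x)=c-k$ and $W''(x)=c+k$.

Let $I^+$ arise from $I_T$ by replacing, in class $i_T$, the edge of width 2 at $x$ by edges of width 1 at $x-1$ and $x+1$. This adds one item. Condition (5) holds at $x$ for both instances, and $\varphi(x)$ grows by 1. So the two optimal values differ.

*The last interval must be scanned often.* Fix a randomized algorithm, and use the same random bits in all its runs. Put $q=\lceil k/100\rceil$. Let $F$ be the event that the run on $I_T$ makes fewer than $q$ scans at slopes in $J_{v_T}$.

The index $i_T$ is independent of that run. Given $F$, with probability at least $0.99$ none of these scans concerns class $i_T$. By Proposition 1 the outputs on $I_T$ and $I^+$ are then equal, so one of them is wrong. Hence $0.99\Pr[F]\le2/3$, and $\Pr[F]<0.68$.

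*Most levels need new scans.* For $t<T$, consider the first $q$ scans in $J_{v_t}$ of the run on $I_T$, or all of them if there are fewer. Call $t$ *good* if at most $q/2$ of them are in $J_{v_{t+1}}$.

Condition on the random bits, on $v_0,\dots,v_t$ and on $i_0,\dots,i_{t-1}$. This fixes $I_t$ and the run on it. Scans outside $J_{v_t}$ have the same answers in $I_t$ and $I_T$. A fixed scan of class $i$ at $\lambda\in J_{v_t}$ has different answers with probability at most $2/k$:

- In the dense variant, a difference requires $i=i_u$ and $\lambda\in J_{v_u}$ for some $u\ge t$. This has probability at most $\sum_{u\ge t}B^{t-u}/k$.
- In the sparse variant, it requires $i=i_t$ or $\lambda\in J_{v_{t+1}}$. This has probability at most $1/k+1/B$.

So, except with probability $2(q-1)/k\le0.02$, the first $q-1$ scans in $J_{v_t}$ get the same answers in both runs. The two runs then request the same first $q$ scans there.

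For the run on $I_t$, the expected number of these scans in $J_{v_{t+1}}$ is at most $q/B$. It exceeds $q/2$ with probability at most $2/B\le0.02$. Thus each $t$ is good with probability at least $0.96$. By Markov's inequality, at least $T/2$ levels are good with probability at least $0.92$.

*Counting scans.* With probability at least $0.24$, the event $F$ fails and at least $T/2$ levels are good. In that case let $\tau_t$ be the time of the $q$-th scan in $J_{v_t}$ in the run on $I_T$. These times exist and are nondecreasing, and $\tau_{t+1}-\tau_t\ge q/2$ for every good $t$. The expected number of scans on $I_T$ is therefore at least

$$0.24\cdot Tq/4\ge kT/2000.$$

The bound $R$ permits $T$ of order $\log R/\log2k$. The bound $m$ permits $T$ of order $\log m$ in the dense variant, and of order $m/k$ in the sparse one. Taking the better variant proves (3) whenever $\min\{\log m+m/k,\ \log R/\log2k\}$ exceeds a suitable constant. Otherwise (3) follows from (4). □

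## 6. Two sampling algorithms

### 6.1. Small coefficients

The first algorithm brackets $\lambda^*$ by means of a sample, as Floyd and Rivest (1975) do for selection. Let $u_i$ be the remaining width of $N_i$, let $U=\sum_iu_i$, and let $s=\lfloor k^{1/4}\rfloor$.

**Algorithm 2.** *Estimate.*

*Step 1.* If $\lambda_U-\lambda_L\le R^{-2}$, test the chord slope of any open class. Otherwise, if $s<8$, test the midpoint of the interval and repeat Step 1.

*Step 2.* Let $x_j=\lambda_L+j(\lambda_U-\lambda_L)/s$ for $j=0,\dots,s$. Draw $s^3$ classes independently with probabilities $u_i/U$, and scan each of them at $x_1,\dots,x_{s-1}$.

*Step 3.* For a drawn class, let $f_{ij}\in[0,1]$ be the fraction of $u_i$ carried by slopes above $x_j$. For $0<j<s$, let $E_j$ be the total weight of $\alpha_1,\dots,\alpha_k$ plus $U$ times the sample mean of $f_{ij}$.

*Step 4.* Let $g$ be the largest $j$ with $E_j>c+U/s$, or $0$ if there is none. Let $h$ be the smallest $j$ with $E_j<c-U/s$, or $s$ if there is none. Test in turn those of $x_g,x_{g+1},x_{h-1},x_h$ that are still inside the interval. Go to Step 1.

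**Proposition 6.** *Algorithm 2 solves LMCKP with $O(k+k\log R/\log2k)$ scans in expectation.*

**Proof.** Distinct edge slopes differ by more than $R^{-2}$, so the chord slope tested in Step 1 is $\lambda^*$. The product $U(\lambda_U-\lambda_L)$ starts at no more than $kR^2$ and never grows. Since $U\ge1$, the algorithm ends once the product is at most $R^{-2}$. If $s<8$, then $k$ is bounded and every test halves the product, which proves the claim in this case.

Let $s\ge8$. An iteration makes at most $s^4+4k\le5k$ scans. The estimate $E_j$ is nonincreasing in $j$, has mean $W'(x_j)$, and has variance at most $U^2/(4s^3)$. By Chebyshev's inequality, with probability at least $3/4$ all estimates are within $U/s$ of their means.

In that case $x_g<\lambda^*\le x_h$. Unless the algorithm stops, the new interval lies in $[x_g,x_{g+1}]$, in $[x_{h-1},x_h]$, or in $[x_{g+1},x_{h-1}]$. In the first two cases its length has dropped by a factor $s$. In the third, the new value of $U$ is at most $W'(x_{g+1})-W'(x_{h-1})\le4U/s$.

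The product thus drops by a factor $s/4$ with probability at least $3/4$. The expected number of iterations is $O(\log(kR^4)/\log k)$. □

### 6.2. Arbitrary coefficients

The second algorithm closes a few random classes, and thereby closes most of the others. The following observation is a case of the sampling argument of Clarkson (1995).

**Proposition 7.** *Let every class $j$ have a finite set $X_j\subset\mathbb R$, and let $i_1,\dots,i_s,j$ be drawn independently from one distribution. With probability at least $1-2/(s+1)$, every open interval that contains $\lambda^*$ and misses $X_{i_1},\dots,X_{i_s}$ also misses $X_j$.*

**Proof.** Otherwise $X_j$ comes strictly closer to $\lambda^*$ than the other $s$ sets, within $(-\infty,\lambda^*]$ or within $[\lambda^*,\infty)$. By symmetry, each of these events has probability at most $1/(s+1)$. □

To *explore* an open class with budget $b$, start from the vertices $\alpha_i,\beta_i$. Repeatedly scan at the slope between the lightest pair of consecutive known vertices that has not been confirmed as an edge. As in Eisner and Severance (1976), the scan confirms the edge or reveals a new vertex. Stop when all pairs are confirmed or at least $b$ new vertices are known. This takes at most $2b+2$ scans. Let $X_i$ be the set of slopes scanned.

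Suppose that the interval later shrinks so as to miss $X_i$. If all pairs were confirmed, the class is then closed. Otherwise its remaining edges lie on one side of each new vertex, so it has lost at least $b$ edges.

The next procedure closes a list of $s\ge2$ classes while spending only about as much on exploration as one class could require. It combines Clarkson's reweighting with occasional full inspections, as in label efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005). Repeated classes count as separate entries.

**Algorithm 3.** *Close.*

*Step 0.* Put $b=\lceil m/s^2\rceil$, and give each entry the score $\pi_j=1$.

*Step 1.* If no entry is open, return. Otherwise draw three open entries independently, with probabilities proportional to their scores, and explore them with budget $b$.

*Step 2.* While some slope scanned in Step 1 is inside the interval, test a median of those that are.

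*Step 3.* With probability $1/s$, do the following for every entry $j$ that was open in Step 1. Explore it from the vertices $\alpha_j,\beta_j$ it had at that time, and halve $\pi_j$ if the present interval misses $X_j$. In either case go to Step 1.

**Proposition 8.** *If $a$ classes of the instance are open at the start, Algorithm 3 makes $O(m+s^2a\log m)$ scans in expectation.*

**Proof.** A round makes $O(b+a\log m)$ scans in expectation, so it suffices to show that $O(s^2)$ rounds are expected.

The sets $X_j$ are determined at the start of a round, whether or not they are computed. Say that an open entry is *hit* if the interval misses $X_j$ after Step 2. A hit closes the entry or removes $b$ edges, so an entry is hit at most $H=s^2+1$ times.

Let $\Pi$ be the total score of the open entries, with $\Pi=0$ once the algorithm has stopped. By Proposition 7, the entries hit in a round carry at least half of $\Pi$ in expectation, where a stop counts as a hit on all of them. After $N$ rounds, therefore,

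$$\mathrm E[\Pi]\le s\big(1-\tfrac1{4s}\big)^N\le s\,e^{-N/(4s)}.$$

Let $h_j$ count the hits on entry $j$. The random decision in Step 3 is independent of the hits of the round, so $\pi_j^{-1}(1+1/s)^{-h_j}$ is a martingale. Hence $\Sigma=\sum_j\pi_j^{-1}$, summed over all entries, satisfies $\mathrm E[\Sigma]\le s\,e^{H/s}$.

If another round is needed, then $\Pi\Sigma\ge1$. By the Cauchy–Schwarz inequality, this has probability at most

$$\mathrm E\big[\sqrt{\Pi\Sigma}\,\big]\le s\,e^{-(N-4H)/(8s)}.$$

The expected number of rounds is thus at most $4H+O(s\log s)=O(s^2)$. □

**Proposition 9.** *LMCKP can be solved with $O(k\log m+m\log\log4k)$ scans in expectation. If $m\ge k^{1+\delta}$ for a fixed $\delta>0$, then $O(k\log m+m)$ scans suffice in expectation.*

**Proof.** Put $K=k+m/\log m$ and proceed in stages. If $a$ classes are open, let $\theta=K/a\ge1$. Draw $s=\lceil8\theta^{1/4}\rceil$ open classes uniformly and independently, and apply Algorithm 3 to them. By Proposition 8 the expected cost of the stage is

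$$O\big(m+\theta^{-1/2}K\log m\big).\tag{10}$$

Apply Proposition 7 with $X_j$ the set of remaining slopes of class $j$. It shows that at most $2a/(s+1)$ classes stay open in expectation. So with probability at least $1/2$ the stage *succeeds*, meaning that the algorithm stops or the new value of $\theta$ is at least $2\theta^{5/4}$. The value $\theta$ never decreases, and at most two stages are expected per success.

Each success at least doubles $\theta$. The second terms of (10) therefore add up to $O(K\log m)=O(k\log m+m)$ in expectation.

Each success also multiplies $\log2\theta$ by at least $5/4$. As $\theta$ stays between $K/k$ and $K$, the number of successes is

$$O\Big(\log\Big(2+\frac{\log k}{\log(2K/k)}\Big)\Big).$$

This is always $O(\log\log4k)$, and it is $O(1)$ for $m\ge k^{1+\delta}$. This bounds the sum of the first terms of (10). □

## 7. Main result

**Corollary 1.** *For all $k\ge1$ and $m,R\ge2$ we have $Q_{\rm det}=\Theta(k\min\{m,\log R\})$. Algorithm 1 with exact medians attains this bound.*

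**Proof.** The upper bound is Proposition 2. For $k\ge100$ the lower bound follows from Proposition 4, or from (4) if $T=0$ there. For $k<100$, Proposition 5 gives $\Omega(\min\{m,\log R\})$. □

**Corollary 2.** *Let $Q=\min\{k\log m+m,\ k+k\log R/\log2k\}$. Then $Q_{\rm rand}=\Omega(Q)$ and $Q_{\rm rand}=O(Q\log\log4k)$. Moreover $Q_{\rm rand}=\Theta(Q)$ in each of the following cases:*

1. $m\le k$;
2. $m\ge k^{1+\delta}$ *for a fixed* $\delta>0$;
3. $R\le(km)^C$ *for a fixed* $C$.

**Proof.** The general bounds and case 2 follow from Propositions 5, 6 and 9. In case 1 we have $m\log\log4k=O(k\log m)$. In case 3 we have $k+k\log R/\log2k=O(k\log m)$, so Proposition 6 suffices. □

## 8. Conclusions

Measured in scans, Pisinger's partitioning algorithm with exact medians is optimal among deterministic algorithms, up to a constant factor, for all values of $k$, $m$ and $R$. No deterministic use of stabilization, partial pricing or separate slopes for separate classes can improve its order in the worst case. Its running time is nevertheless $\Theta(n\log^2n)$ in the worst case for coefficients up to $n^2$, because one large class can stay open through all iterations.

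Randomization does give an improvement. For $m=k$ and $R=k^2$ it lowers the number of scans from $\Theta(k\log k)$ to $\Theta(k)$. For $m=k$ and $R\ge2^k$ it lowers the number from $\Theta(k^2)$ to $\Theta(k\log k)$. We have not closed the gap of at most $O(\log\log k)$ that remains for randomized algorithms when $k<m\le k^{1+o(1)}$ and the coefficients are superpolynomial.
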